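# The trace of the fast scale in moving averages of multiscale diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving averages are applied to multiscale data in order to remove the fast scale. We ask how much of it survives in the law of the averaged signal. Let $Z$ be the average, over a window $\Delta$, of a stationary one-dimensional Langevin diffusion whose fast potential has period $2\pi\varepsilon$, and let $\tau=\Delta/\varepsilon^2$. We assume that the first spectral gap of the fast dynamics is open, and that the slow potential lies in a class of analytic functions of quadratic growth. For $\varepsilon^2\ll\Delta\ll\varepsilon$, the law of $Z/\varepsilon$ modulo $2\pi$ is a mixture of the uniform law and of a Gaussian peak of mass $e^{-\bar E\tau}$ and width of order $\tau^{-1/2}$, up to $o(e^{-\bar E\tau})$ in total variation. The rate $\bar E$ is the mean of the first Bloch band, and the position of the peak is the Zak phase of that band. In this range, no fixed $\mathcal C^1$ kernel on the same window has a better exponential rate. For even fast potentials the peak persists for all $\varepsilon^2\ll\Delta\ll1$, over a background of lower frequency. If in addition the slow potential is quadratic, $\bar E$ is the exact rate of equidistribution throughout that range.

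**AMS subject classifications.** 60J60, 60F05, 35B27, 34L40.

**Keywords.** Multiscale diffusion, moving average, homogenization, Bloch waves, geometric phase.

## 1 Introduction

Fix $\alpha,\sigma>0$ and, for $\varepsilon>0$, let $X^\varepsilon$ be the stationary solution of

$$\mathrm dX_t^\varepsilon=-\alpha V_0'(X_t^\varepsilon)\,\mathrm dt-\frac1\varepsilon V_1'\Big(\frac{X_t^\varepsilon}\varepsilon\Big)\mathrm dt+\sqrt{2\sigma}\,\mathrm dW_t. \tag{1.1}$$

Here $V_0$ is confining and $V_1$ is periodic. After rescaling $\varepsilon$ the period is $2\pi$, and we write $\mathbb T=\mathbb R/2\pi\mathbb Z$. As $\varepsilon\to0$, the process approaches a single-scale Langevin diffusion with diffusion coefficient

$$\Sigma=\frac{4\pi^2\sigma}{I_+I_-},\qquad I_\pm=\int_0^{2\pi}e^{\pm V_1(y)/\sigma}\,\mathrm dy. \tag{1.2}$$

Data from (1.1) are preprocessed before this limit is fitted to them. Pavliotis and Stuart [9] subsample. Garegnani's notes [3] use instead the moving average

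$$Z_t^\varepsilon=\frac1\Delta\int_{t-\Delta}^tX_s^\varepsilon\,\mathrm ds,\qquad t\ge\Delta, \tag{1.3}$$

with $\Delta=\varepsilon^\zeta$, $\zeta\in(0,1)$, and also consider more general kernels. Asymptotically unbiased estimators based on filtered data are obtained in [1, 4] for $\zeta\in(0,2)$.

Our question concerns the filtered signal itself: *does its law still see the periodic lattice?* Consider the position $Z_t^\varepsilon/\varepsilon\in\mathbb T$ of the signal within a cell, and call its density $q$. For raw or subsampled data, the law of this position tends to $\mu(\mathrm dy)=I_-^{-1}e^{-V_1/\sigma}\mathrm dy$. A filter that erased the lattice would make it uniform.

We show that what remains is a single narrow peak. Put

$$\tau=\Delta/\varepsilon^2,\qquad\lambda=\Delta/\varepsilon.$$

Under a gap condition on $V_1$ and an analyticity condition on $V_0$ (Assumption 1), Theorem 3.1 gives, as $\tau\to\infty$ and $\lambda\to0$,

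$$q=\frac{1-w}{2\pi}+w\,G+o(w)\quad\text{in }L^1(\mathbb T),\qquad w=e^{-\bar E\tau}. \tag{1.4}$$

Here $G$ is the density of $\mathcal N(y_*,2\bar\chi/\tau)$ modulo $2\pi$. The constants $\bar E,y_*,\bar\chi$ are defined in Section 2.1 and depend only on $V_1$ and $\sigma$. Thus a longer window makes the residue lighter, but also sharper.

To interpret (1.4), take a nearest-neighbour random walk on $y_*+2\pi\mathbb Z$ that jumps at rate $\bar E$. Modulo $2\pi$, its average over $[0,\tau]$ equals $y_*$ if it does not jump, and is exactly uniform otherwise. Formula (1.4) says that the diffusion behaves in the same way, with the same prefactor $1$, without any low-temperature assumption.

Still under Assumption 1, we also prove the following.

- For even $V_1$, the peak persists for all $\varepsilon^2\ll\Delta\ll1$, over a background of lower frequency. This covers the windows of [3]. If $V_0$ is also quadratic, $\bar E$ is the exact rate of equidistribution in this range (Theorem 3.4).
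- For $\varepsilon^2\ll\Delta\ll\varepsilon$, no fixed $\mathcal C^1$ kernel on the window has a better rate than the flat one (Theorem 4.1).
- The sharp bounds $\Sigma/(2\pi^2)\le\bar E\le\Sigma/12$ hold, and $y_*$ can be the global maximum of $V_1$ (Section 5).

The closest result we know in the inference literature is the weak convergence of the invariant law for an exponential filter of fixed width [1, Lemma 3.9], which does not resolve the scale $\varepsilon$. In physics, the Fourier coefficients of $q$ are governed by a Bloch–Torrey equation. For periodic media without confinement, Moutal, Moutal and Grebenkov [7] observed that its spectrum at weak gradient is a ladder built on band averages, by analogy with the Wannier–Stark ladder. The phase $y_*$ is due to Zak [12].

For one fixed harmonic and no slow potential, the factor $e^{-\bar E\tau}$ and the phase are what the non-unitary adiabatic theorem provides [5, 8]. Formula (1.4) needs all harmonics at once, since the peak is carried by those of order $\sqrt\tau$. It also needs the unbounded slow drift to be controlled relative to an exponentially small quantity. We have not found (1.4) in the literature, even without a slow potential.

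## 2 Stability analysis

### 2.1 Assumptions and Bloch waves

For $\theta\in\mathbb R$, define on $L^2(\mathbb T)$

$$d_\theta=\partial_y+i\theta+\frac{V_1'}{2\sigma},\qquad H(\theta)=\sigma d_\theta^*d_\theta=-\sigma(\partial_y+i\theta)^2+\frac{(V_1')^2}{4\sigma}-\frac{V_1''}2. \tag{2.1}$$

The operator $H(\theta)$ is conjugate to $-\sigma\partial_y^2+V_1'\partial_y$ acting on functions with $\psi(y+2\pi)=e^{2\pi i\theta}\psi(y)$. Its lowest eigenvalue $E(\theta)$ is even, $1$-periodic, and strictly increasing on $[0,\frac12]$, with $E(0)=0$. It is simple for $\theta\notin\frac12+\mathbb Z$; see [10, Section XIII.16].

*Assumption 1.* The potentials satisfy:

(i) (open gap) $V_1$ is smooth and $2\pi$-periodic, and the eigenvalue $E(\frac12)$ is simple;

(ii) (confinement) $V_0(x)\ge cx^2-C$ for some $c,C>0$;

(iii) (analyticity) $V_0''(x)=\int e^{i\xi x}\nu(\mathrm d\xi)$ for a complex measure $\nu$ with $\int e^{2r|\xi|}|\nu|(\mathrm d\xi)<\infty$ for some $r>0$.

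*Example 1.* Conditions (ii) and (iii) hold for $x^2/2$ plus any trigonometric polynomial or finite sum of Gaussians, so multiple wells are allowed. Condition (i) holds for every nonconstant even $V_1$ that is monotone on $[0,\pi]$, such as $\cos y$ (Proposition 5.2).

Assumption 1 is in force throughout Sections 2–4. By (iii), $V_0$ is holomorphic for $|\operatorname{Im}x|<2r$, and $V_0''$ is bounded there.

Let $P(\theta)$ be the eigenprojection of $E(\theta)$, and put $Q=1-P$ and $R=(H-E)^{-1}Q$. By (i) and analytic perturbation theory, $E$ and $P$ are holomorphic in a strip $|\operatorname{Im}\theta|<2\rho$, and $H-E\ge cQ$ for real $\theta$. These bounds, and similar ones below, are uniform in $\theta$ because $H(\theta+1)=e^{-iy}H(\theta)e^{iy}$.

A dot denotes $\partial_\theta$. Let $\phi_\theta$ be the normalized ground states fixed by

$$\phi_0=I_-^{-1/2}e^{-V_1/2\sigma},\qquad\langle\dot\phi_\theta,\phi_\theta\rangle=0.$$

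They are smooth in $(\theta,y)$. The family $e^{iy}\phi_{\theta+1}$ satisfies the same orthogonality condition, so it differs from $\phi_\theta$ by a constant phase. We define $y_*\in\mathbb T$, $\bar E$ and $\bar\chi$ by

$$e^{iy}\phi_{\theta+1}=e^{iy_*}\phi_\theta,\qquad\bar E=\int_0^1E(\theta)\,\mathrm d\theta,\qquad\bar\chi=\int_0^1\chi(\theta)\,\mathrm d\theta,\quad\chi=\langle R\dot\phi,\dot\phi\rangle. \tag{2.2}$$

We shall use that

$$\inf_\theta\|\dot\phi_\theta\|>0,\qquad\inf_\theta\chi(\theta)>0. \tag{2.3}$$

Indeed, suppose $\dot\phi_\theta=0$. Differentiating $(H-E)\phi=0$ gives $-2i\sigma(\partial_y+i\theta)\phi=\dot E\phi$, so $\phi$ is a multiple of some $e^{iny}$. The potential in (2.1) is then constant and $E(\frac12)$ is double, contrary to (i). Continuity and periodicity now give (2.3).

Rescaling time and the potentials leaves $\bar E\tau$, $\bar\chi/\tau$ and $y_*$ unchanged. We therefore **take $\alpha=\sigma=1$ in the rest of this section and in the proofs of Sections 3 and 4**. Unless stated otherwise, constants $c,C>0$ depend only on the potentials, $\alpha$ and $\sigma$.

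### 2.2 Fourier coefficients

Let $k\in\mathcal C^1([0,1];\mathbb R)$ satisfy $\int_0^1k=1$, and set

$$Z_t^{\varepsilon,k}=\int_0^1k(u)X^\varepsilon_{t-\Delta u}\,\mathrm du,\qquad\hat q_m=\mathbb E\,e^{imZ_t^{\varepsilon,k}/\varepsilon},\quad m\in\mathbb Z.$$

The moving average is the case $k\equiv1$. Let $\mathrm{TV}_k$ be the total variation distance between the law of $Z_t^{\varepsilon,k}/\varepsilon$ on $\mathbb T$ and the uniform law. We drop the index when $k\equiv1$. Note that $\mathrm{TV}_k\ge|\hat q_m|/2$ for $m\ne0$.

The process $Y_t=X^\varepsilon_{\varepsilon^2t}/\varepsilon$ has generator

$$\mathcal G=\partial_y^2-(V_1'+F)\partial_y,\qquad F(y)=\varepsilon V_0'(\varepsilon y).$$

Fix $m\neq0$ and put

$$g_t=\frac m\tau k\Big(\frac t\tau\Big),\qquad\theta_t=\int_0^tg_s\,\mathrm ds,\qquad\Lambda(s,t)=\int_s^tE(\theta_u)\,\mathrm du.$$

If $k\equiv1$, then $g_t=g=m/\tau$ and $\Lambda(0,\tau)=\bar E\tau$ for every $m\neq 0$. In this case we set $\delta=\lambda/|m|=\varepsilon/|g|$. For other kernels we set $\delta=\lambda$.

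For $f$ holomorphic near the strip $|\operatorname{Im}x|\le r$, let $\|f\|_r$ be the supremum of $e^{-|x|}|f(x)|$ on that strip. For a finite sum $U(x,y)$ of products $f(x)\psi(y)$, with $\|f\|_r<\infty$ and $\psi\in\mathcal C^\infty(\mathbb T)$, define

$$\ell_s[U]=\mathbb E\Big[\exp\Big(i\int_s^\tau g_tY_{\tau-t}\,\mathrm dt+i\theta_sY_{\tau-s}\Big)\frac{U(\varepsilon Y_{\tau-s},Y_{\tau-s})}{\phi_0(Y_{\tau-s})}\Big].$$

By stationarity and (2.2),

$$\ell_0[\phi_0]=\hat q_m,\qquad\ell_\tau[f\phi_m]=e^{imy_*}\,\mathbb Ef(X_0^\varepsilon). \tag{2.4}$$

Write $\partial_x^*=-\partial_x+V_0'(x)$. Since $Y_t$ has Gaussian tails, Itô's formula gives

$$\frac{\mathrm d}{\mathrm ds}\ell_s[U_s]=\ell_s\big[(\partial_s+\mathcal A_{\theta_s})U_s\big], \tag{2.5}$$

where

$$\mathcal A_\theta=(d_\theta^*+\varepsilon\partial_x^*)(d_\theta+\varepsilon\partial_x)=H(\theta)+\varepsilon\mathcal B_\theta+\varepsilon^2\partial_x^*\partial_x,\qquad\mathcal B_\theta=d_\theta\partial_x^*+d_\theta^*\partial_x.$$

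### 2.3 The main estimate

We will insert approximate solutions into (2.5). The next result shows that their errors are damped at the same exponential rate as the main term.

**Proposition 2.1.** *There is $c_0\in(0,1)$ with the following property. Let $\tau\ge1$ and $\Delta\le c_0$, and suppose that either*

*(A) $\lambda\le c_0$, or*

*(B) $V_1$ is even, $k\equiv1$ and $\delta\le c_0$.*

*Then, for $0\le s\le\tau$,*

$$|\ell_s[f\psi]|\le C\|f\|_r\|\psi\|_{L^2(\mathbb T)}\,e^{-\Lambda(s,\tau)}. \tag{2.6}$$

*If moreover $k\equiv1$ and $|g|\le g_*$, the right side may be multiplied by $e^{-cg^2(\tau-s)}$, with $c,C$ depending also on $g_*$.*

*If $V_0$ is quadratic, then without assuming (A) or (B),*

$$|\hat q_m|\le Ce^{-\Lambda(0,\tau)+C\Delta\tau}. \tag{2.7}$$

The proof takes place in $L^2(\mathbb R)$. In the Bloch decomposition $u=\int_0^1e^{i\theta y}u_\theta\,\mathrm d\theta$, a family $M(\theta)$ with $M(\theta+1)=e^{-iy}M(\theta)e^{iy}$ defines an operator $M$, which satisfies

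$$e^{-i\eta y}Me^{i\eta y}=M(\cdot+\eta),\qquad[y,M]=i\dot M. \tag{2.8}$$

In this way we regard $H,E,P,Q$ as operators on $L^2(\mathbb R)$. The operator $E$ is the Fourier multiplier $E(D)$, where $D=-i\partial_y$.

Let $\mathbf 1_j$ be the indicator of $[j,j+1)$, and put

$$\|M\|_{\rm loc}=\sup_{j,l\in\mathbb Z}e^{\rho|j-l|}\|\mathbf 1_jM\mathbf 1_l\|.$$

For a holomorphic family, continuing (2.8) to $\eta=\pm i\rho$, as in the method of Combes and Thomas [2], gives

$$\|M\|_{\rm loc}\le C\sup_{|\operatorname{Im}\theta|\le\rho}\|M(\theta)\|. \tag{2.9}$$

**Lemma 2.2.** *Let $\Gamma>0$ satisfy $\Gamma(y)\le(1+|y-y'|)\Gamma(y')$. Let $h$ be real with $|h'|\le\min(\Gamma,\rho/2)$, and write $M_h=e^hMe^{-h}$. Then*

$$\|\Gamma Mz\|+\|[h,M]z\|+\|(M_h-M)z\|\le C\|M\|_{\rm loc}\|\Gamma z\|,$$

$$|\langle(M_h-M-[h,M])z,z\rangle|\le C\|M\|_{\rm loc}\|\Gamma z\|^2.$$

*In particular, $\|M\|\le C\|M\|_{\rm loc}$, and $\|[h,M]\|\le C\|M\|_{\rm loc}\|h'\|_\infty$ for every Lipschitz function $h$.*

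*Proof.* Consider the block $(j,l)$ and put $n=1+|j-l|$. Subtracting a constant from $h$ changes none of the operators, so let $h(l)=0$. Then $|h|\le Cn^2\min(\Gamma(j),\Gamma(l))$ on both intervals. Also, $|h|\le\rho n/2$ on $[j,j+1)$ and $|h|\le\rho/2$ on $[l,l+1)$.

By Taylor's formula, the blocks of the first three operators have norm at most $C\|M\|_{\rm loc}n^2e^{-\rho n/2}\Gamma(l)$. Those of the last have norm at most $C\|M\|_{\rm loc}n^4e^{-\rho n/2}\Gamma(j)\Gamma(l)$. Young's convolution inequality gives both estimates. For the last assertions, take $\Gamma$ constant and use linearity in $h$. □

*Proof of Proposition 2.1.* We treat (A), (B) and the quadratic case together. In the quadratic case $s=0$, $f=1$ and $\psi=\phi_0$.

**Step 1: change of unknown.** Let $v_s(y)=e^{i\theta_sy}f(\varepsilon y)\psi(y)/\phi_0(y)$ and, for $s\le t\le\tau$,

$$v_t(y)=\mathbb E_y\Big[\exp\Big(i\int_s^tg_uY_{t-u}\,\mathrm du\Big)v_s(Y_{t-s})\Big].$$

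Then $\partial_tv=(\mathcal G+ig_ty)v$. All derivatives of the drift of $Y$ are bounded, so $v_t$ and its derivatives grow at most exponentially in $y$.

The square root of the density of $Y_0$ is $\Omega=C_\varepsilon\varepsilon^{1/2}e^{-V_0(\varepsilon y)/2}\phi_0$, with $C_\varepsilon\le C$. The function $u_t=\Omega v_t$ and its derivatives have Gaussian decay. Moreover $|\ell_s[f\psi]|=|\langle u_\tau,\Omega\rangle|\le\|u_\tau\|$, and

$$\partial_tu=-\Big(H+\tfrac12V_1'F+\tfrac14F^2-\tfrac12F'\Big)u+ig_tyu.$$

We factor out the decay that each quasi-momentum will undergo before time $\tau$. Let

$$T_t=e^{\Theta_t(D)},\qquad\Theta_t(p)=-\int_t^\tau E(p+\theta_u-\theta_t)\,\mathrm du.$$

Then

$$\partial_t\Theta+g_t\partial_p\Theta=E,\qquad\Theta_s(\theta_s)=-\Lambda(s,\tau),\qquad\varepsilon|\partial_p\Theta_t|\le C\delta\ \text{ for }|\operatorname{Im}p|\le\rho. \tag{2.10}$$

When $k\equiv1$, the last bound follows from $\partial_p\Theta_t=(E(p)-E(p+g(\tau-t)))/g$. Otherwise it is immediate.

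The operator $T_t$ is a combination of translations by $2\pi\mathbb Z$, so it commutes with $H$ and $V_1'$. Assumption 1(iii) and (2.8) give $TFT^{-1}=F+\beta$ and $TF'T^{-1}=\gamma$, where

$$\beta=\varepsilon\int e^{i\varepsilon\xi y}\,\frac{e^{\Theta(D+\varepsilon\xi)-\Theta(D)}-1}{i\xi}\,\nu(\mathrm d\xi),\qquad\gamma=\varepsilon^2\int e^{i\varepsilon\xi y}e^{\Theta(D+\varepsilon\xi)-\Theta(D)}\,\nu(\mathrm d\xi).$$

The quotient is extended by continuity at $\xi=0$. On the strip, the two symbols are bounded by $C\delta e^{C\delta|\xi|}$ and $e^{C\delta|\xi|}$. In each of our cases, either $\delta\le c_0$ is small or $\nu$ is concentrated at $0$. Hence, by (2.9),

$$\|\beta\|_{\rm loc}\le C\varepsilon\delta,\qquad\|\gamma\|_{\rm loc}\le C\varepsilon^2,\qquad\|[P,\beta]\|\le C\varepsilon^2\delta. \tag{2.11}$$

The third bound uses $\|[P,e^{i\varepsilon\xi y}]\|\le C\varepsilon|\xi|$ and the fact that $P$ commutes with $1$-periodic functions of $D$.

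Since $F$ is unbounded, we also need a weight in space. With a constant $c_1\le\min(1,\rho/2)$ to be fixed in Step 2, put

$$\omega=\sqrt{1+\varepsilon^4y^2}-1,\qquad\Gamma=\min(1,\varepsilon+\varepsilon^2|y|),\qquad N=c_1/\Delta,\qquad\varphi_t=N(\tau-t)\,\omega.$$

We have $|\varphi'|\le c_1\Gamma$, $|\varphi''|\le\varepsilon^2$ and $\varepsilon^2\le\Gamma^2\le2\varepsilon^2+6\omega$. Lemma 2.2 applies to this $\Gamma$ and to $h=\varphi_t$.

Let $z_t=e^{\varphi_t}T_tu_t$. This function and its derivatives decay exponentially, which justifies the computations below. Also $z_\tau=u_\tau$. By (2.10) and $TyT^{-1}=y-i\partial_p\Theta$,

$$\partial_tz=-(H-E)z+ig_tyz-\mathcal Rz, \tag{2.12}$$

where

$$\mathcal R=N\omega+\tfrac14(F+\beta_\varphi)^2+\tfrac12V_1'(F+\beta_\varphi)-\tfrac12\gamma_\varphi+(H_\varphi-H)-(E_\varphi-E).$$

**Step 2: the initial value.** Put $a=e^{-V_0/2}f$. Then $z_s=C_\varepsilon\varepsilon^{1/2}e^{\varphi_s+i\theta_sy}\psi(y)\tilde a(\varepsilon y)$, where

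$$\tilde a(x)=\frac1{2\pi}\int e^{i\xi x+\Theta_s(\theta_s+\varepsilon\xi)}\,\hat a(\xi)\,\mathrm d\xi.$$

For $|\operatorname{Im}x|\le r$ we have $\operatorname{Re}V_0(x)\ge V_0(\operatorname{Re}x)-C$, so $a$ has Gaussian decay in this strip. Shifting the contour gives

$$|\hat a(\xi+i\eta)|\le C\|f\|_r\,e^{-r|\xi|+C\eta^2}.$$

In the quadratic case, $r|\xi|$ may be replaced by $c\xi^2$.

Now move the contour in $\tilde a$ to height $\eta$, with $|\eta|\le\rho/\varepsilon$. By (2.10), $\operatorname{Re}\Theta_s\le-\Lambda(s,\tau)+C\delta(|\xi|+|\eta|)$ there. In all three cases we obtain

$$|\tilde a(x)|\le C\|f\|_r\,e^{-\Lambda(s,\tau)+C\delta^2-\eta x+C\eta^2}.$$

Take for $\eta$ a small multiple of $\operatorname{sgn}(x)\min(|x|,1/\varepsilon)$. The last two terms in the exponent then sum to at most $-c\min(x^2,|x|/\varepsilon)$. On the other hand, $\varphi_s\le c_1\min(x^2,|x|/\varepsilon)$ at $x=\varepsilon y$. Fixing $c_1\le c/2$ and summing over periods, we get

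$$\|z_s\|\le C\|f\|_r\|\psi\|_{L^2(\mathbb T)}\,e^{-\Lambda(s,\tau)+C\delta^2}. \tag{2.13}$$

From now on, $N\ge c_1/c_0$ can be made large by decreasing $c_0$.

**Step 3: the energy estimate.** Define

$$\mathcal D=\|Qz\|^2+N\langle(\omega+\Gamma^2)z,z\rangle+\|Fz\|^2.$$

We have $\operatorname{Re}\langle(H_\varphi-H)z,z\rangle=-\|\varphi'z\|^2$, and $[\varphi,E]$ is antisymmetric. By Lemma 2.2 and (2.11), the last three terms of $\mathcal R$ therefore contribute $O(\|\Gamma z\|^2)$ to $\operatorname{Re}\langle\mathcal Rz,z\rangle$. Since $\|\beta_\varphi\|\le C\varepsilon\delta$,

$$\tfrac14\operatorname{Re}\langle(F+\beta_\varphi)^2z,z\rangle\ge\tfrac18\|Fz\|^2-C\varepsilon^2\delta^2\|z\|^2.$$

Let $F_1$ be $F$ truncated at the levels $\pm8\|V_1'\|_\infty$. Then

$$|F_1|\le C\Gamma,\qquad|F_1'|\le C\varepsilon^2,\qquad\tfrac12|V_1'(F-F_1)|\le\tfrac1{16}F^2.$$

Finally, $H-E\ge cQ$ and $N(\omega+\Gamma^2)\le7N\omega+2/\tau$. For large $N$, equation (2.12) thus gives

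$$\frac{\mathrm d}{\mathrm dt}\|z\|^2\le-c\mathcal D+C(\tau^{-1}+\varepsilon^2\delta^2)\|z\|^2+|\mathcal I|,\qquad\mathcal I=\langle V_1'(F_1+\beta_\varphi)z,z\rangle. \tag{2.14}$$

We always have $\varepsilon\delta\le\Delta$, so $|\mathcal I|\le CN^{-1/2}\mathcal D^{1/2}\|z\|+C\Delta\|z\|^2$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\|z\|^2\le-c\mathcal D+C(\tau^{-1}+\Delta)\|z\|^2. \tag{2.15}$$

Together with (2.13) and $\delta^2\le\lambda^2=\Delta\tau$, this proves (2.7).

We claim that in cases (A) and (B),

$$\frac{\mathrm d}{\mathrm dt}\|z\|^2\le-c\mathcal D+C\tau^{-1}\|z\|^2. \tag{2.16}$$

In case (A) this follows from (2.15), because $\Delta=\lambda^2/\tau$.

In case (B), $\overline{\phi_\theta(-y)}$ is also a ground state of $H(\theta)$. Hence $|\phi_\theta|$ is even, and $PV_1'P=0$. Thus $V_1'=QV_1'+PV_1'Q$, and with $B=F_1+\beta$,

$$\langle V_1'Bz,z\rangle=\langle V_1'Bz,Qz\rangle+\langle Qz,B^*V_1'Pz\rangle-\langle[P,B]z,V_1'Pz\rangle.$$

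By (2.11) and Lemma 2.2, $\|Bv\|+\|B^*v\|\le C\|\Gamma v\|$ for every $v$, and

$$\|\Gamma Pz\|\le C\|\Gamma z\|,\qquad\|[P,B]\|\le C\varepsilon^2,\qquad\|(\beta_\varphi-\beta)z\|\le C\varepsilon\|\Gamma z\|.$$

It follows that $|\mathcal I|\le C\|\Gamma z\|(\|Qz\|+\|\Gamma z\|)\le CN^{-1/2}\mathcal D$. Since $\varepsilon^2\delta^2\le\varepsilon^2\le\tau^{-1}$, inequality (2.14) gives (2.16).

Gronwall's lemma and (2.13) now yield (2.6).

**Step 4: the Gaussian factor.** Assume (A) or (B), with $k\equiv1$ and $|g|\le g_*$. We add a cross term to the energy, as in the method of hypocoercivity [11]. By (2.8) and (2.12),

$$\frac{\mathrm d}{\mathrm dt}\langle\dot Pz,z\rangle=g\langle\ddot Pz,z\rangle-2\operatorname{Re}\langle Qz,(H-E)\dot Pz\rangle-2\operatorname{Re}\langle\mathcal Rz,\dot Pz\rangle.$$

On each fibre $P\ddot PP=-2\|\dot\phi\|^2P$. Hence (2.3) gives $\langle\ddot Pz,z\rangle\le-c\|z\|^2+C\|Qz\|^2$. The operators $H\dot P$ and $\partial_y\dot P$ are bounded, so the second term is at most $C\mathcal D^{1/2}\|z\|$ in modulus.

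For the third term, note that $\sqrt\omega$ and $F$ have Lipschitz constants at most $C\varepsilon^2$. Their commutators with $\dot P$ have norm at most $C\varepsilon^2$, so the first two terms of $\mathcal R$ contribute at most $C\mathcal D$. The other four contribute at most

$$C(\|Fz\|+\|\Gamma z\|)\|z\|\le C\mathcal D^{1/2}\|z\|.$$

For $H_\varphi-H$ this follows by writing $(H_\varphi-H)z=2(\varphi'z)'-(\varphi''+\varphi'^2)z$ and moving the derivative onto $\dot Pz$. Altogether,

$$g\frac{\mathrm d}{\mathrm dt}\langle\dot Pz,z\rangle\le-cg^2\|z\|^2+C|g|\mathcal D^{1/2}\|z\|+C\mathcal D\le-\tfrac c2g^2\|z\|^2+C'\mathcal D.$$

For small $c_2>0$, the quantity $\mathcal E=\|z\|^2+c_2g\langle\dot Pz,z\rangle$ is comparable to $\|z\|^2$. By (2.16) it satisfies $\mathrm d\mathcal E/\mathrm dt\le(-cg^2+C/\tau)\mathcal E$. Integration from $s$ to $\tau$ gives the additional factor. □

## 3 Residue of the moving average

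In this section $k\equiv1$. Recall that $w=e^{-\bar E\tau}$ and

$$G(y)=\frac1{2\pi}\sum_{m\in\mathbb Z}e^{im(y_*-y)-\bar\chi m^2/\tau}.$$

### 3.1 Short windows

We first treat general fast potentials.

**Theorem 3.1.** *Under Assumption 1, there are $c,C>0$ such that, for $\tau\ge C$ and $\lambda\le c$,*

$$\Big\|q-\frac{1-w}{2\pi}-wG\Big\|_{L^1(\mathbb T)}\le Cw\,\big(\tau^{-1/4}+\lambda^2\big). \tag{3.1}$$

*In particular, if $\varepsilon^2\ll\Delta\ll\varepsilon$, then $\mathrm{TV}=(1+o(1))\,e^{-\bar E\Delta/\varepsilon^2}$.*

Two lemmas are needed. The first disposes of the very high harmonics.

**Lemma 3.2.** *There is $g_*\ge1$ such that, for $\varepsilon\le1$ and $\tau\ge4$,*

$$\sum_{|m|>g_*\tau}|\hat q_m|\le Ce^{-(\bar E+1)\tau}.$$

*In particular, the density $q$ exists and is continuous.*

*Proof.* Start $Y$ at any point $y$, and let $h(s)=6\pi s(1-s)/g$ on $[0,1]$. The drift of $Y$ is Lipschitz uniformly in $\varepsilon$. Hence $Y+h$ solves the same equation with an additional drift bounded by $C/|g|$. By Girsanov's theorem and Pinsker's inequality, the laws of $Y$ and $Y+h$ are within $C/|g|$ in total variation.

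For bounded $v$, the shift changes the sign of $\exp(ig\int_0^1Y_s\,\mathrm ds)\,v(Y_1)$. The expectation of this variable therefore has modulus at most $C_1\|v\|_\infty/|g|$, for some $C_1\ge1$. The Markov property gives $|\hat q_m|\le(C_1/|g|)^{\lfloor\tau\rfloor}$.

Take $g_*=C_1e^{\bar E+2}$. For $|m|>g_*\tau$ we obtain $|\hat q_m|\le(C_1\tau/m)^2e^{-(\bar E+2)(\tau-3)}$, and the claim follows by summation. □

We fix this $g_*$. The second lemma gives the remaining harmonics, with an error that is uniform in $m$.

**Lemma 3.3.** *Let $c_0$ be small enough, $\tau\ge4$, $\Delta\le c_0$ and $0<|m|\le g_*\tau$. In cases (A) and (B) of Proposition 2.1,*

$$\hat q_m=w\Big(Je^{imy_*-\bar\chi m^2/\tau}+r_m\Big), \tag{3.2}$$

*where $J$ does not depend on $m$ and:*

- *in case (A), $J=1+O(\lambda^2)$ and $|r_m|\le C(\tau^{-1/2}+\lambda^2/|m|)\,e^{-cm^2/\tau}$;*
- *in case (B), $J=1$ and $|r_m|\le C(\tau^{-1/2}+\Delta^{1/2})\,e^{-cm^2/\tau}$.*

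*Proof.* In both cases $\varepsilon=\delta|g|\le|g|$. Put $\kappa(\theta)=\frac12\langle V_1'\phi_\theta,\phi_\theta\rangle$. This function is $1$-periodic, and it vanishes when $V_1$ is even. Since $\dot E=-2i\langle(\partial_y+i\theta)\phi,\phi\rangle$, we have

$$P\mathcal B_\theta(f\phi_\theta)=\big(\kappa V_0'f-i\dot E\,\partial_xf\big)\phi_\theta.$$

We choose the slow amplitude $f_t$ so as to cancel this term:

$$\partial_tf=i\varepsilon\dot E(gt)\,\partial_xf-\varepsilon\kappa(gt)V_0'f,\qquad f_0=1. \tag{3.3}$$

Let $b_t=i\varepsilon E(gt)/g$, so that $|b_t|\le C\delta$ and $b_0=b_\tau=0$. Differentiation shows that (3.3) is solved by

$$\log f_t(x)=\tfrac12\big(V_0(x)-V_0(x+b_t)\big)-\varepsilon\int_0^t\kappa(gs)\,V_0'(x+b_t-b_s)\,\mathrm ds. \tag{3.4}$$

In both cases, $|\log f_t|\le Cc_0(1+|x|)$ for $|\operatorname{Im}x|\le3r/2$. By Cauchy's estimates, if $c_0$ is small, any fixed product of the operators $\partial_x,\partial_x^*$ applied to $f_t$ has bounded norm $\|\cdot\|_r$.

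Define $\phi^{(1)}=-R\dot\phi$ and $\phi^{(2)}=-R\dot\phi^{(1)}$. Differentiating $\langle\phi^{(1)},\phi\rangle=0$ gives $\langle\dot\phi^{(1)},\phi\rangle=\chi$. Consequently

$$\dot\phi+(H-E)\phi^{(1)}=0,\qquad\dot\phi^{(1)}-\chi\phi+(H-E)\phi^{(2)}=0. \tag{3.5}$$

With all Bloch quantities evaluated at $\theta=gt$, set

$$U_t=A_t\Big[f_t\big(\phi+g\phi^{(1)}+g^2\phi^{(2)}\big)-\varepsilon R\mathcal B(f_t\phi)\Big],\qquad A_t=\exp\Big(-\Lambda(0,t)-g^2\int_0^t\chi(gs)\,\mathrm ds\Big).$$

In $(\partial_t+\mathcal A_{gt})U_t$, the terms of order $g$ and $g^2$ cancel by (3.5). Those of order $\varepsilon$ cancel by (3.3). What remains is $A_t$ times a bounded number of products $f\psi$, each satisfying

$$\|f\|_r\|\psi\|_{L^2(\mathbb T)}\le C(|g|^3+\varepsilon|g|+\varepsilon^2)\le C(|g|^3+\varepsilon|g|).$$

By (2.3), $A_t\le e^{-\Lambda(0,t)-cg^2t}$. Integrating (2.5) and using Proposition 2.1, we obtain

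$$|\ell_\tau[U_\tau]-\ell_0[U_0]|\le C\tau(|g|^3+\varepsilon|g|)\,w\,e^{-cg^2\tau}.$$

By the same proposition, the correctors in $U_0$ and $U_\tau$ contribute at most $C|g|we^{-cg^2\tau}$. Since $A_\tau=we^{-\bar\chi m^2/\tau}$, identity (2.4) gives

$$\begin{aligned}\Big|\frac{\hat q_m}w-e^{imy_*-\bar\chi m^2/\tau}\,\mathbb Ef_\tau(X_0^\varepsilon)\Big|&\le C\Big(\frac{|m|^3}{\tau^2}+\frac{|m|}\tau+\varepsilon|m|\Big)e^{-cm^2/\tau}\\&\le C(\tau^{-1/2}+\Delta^{1/2})\,e^{-cm^2/2\tau}.\end{aligned}$$

In case (B), formula (3.4) gives $f_\tau=1$, and the proof is complete.

In case (A), we have $\Delta^{1/2}=\lambda\tau^{-1/2}\le\tau^{-1/2}$. Let $\bar\kappa=\int_0^1\kappa$. Since $V_0''$ is bounded in the strip, (3.4) gives $\log f_\tau=-\lambda\bar\kappa V_0'+O(\lambda\delta)$ uniformly on $\mathbb R$. Hence

$$\mathbb Ef_\tau(X_0^\varepsilon)=J+O(\lambda^2/|m|),\qquad J=\mathbb E\,e^{-\lambda\bar\kappa V_0'(X_0^\varepsilon)}=1-\lambda\bar\kappa\,\mathbb EV_0'(X_0^\varepsilon)+O(\lambda^2).$$

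In $\int V_0'e^{-V_0}e^{-V_1(x/\varepsilon)}\,\mathrm dx$, replacing the periodic factor by its mean costs $O(\varepsilon)$, by one integration by parts. As $\int V_0'e^{-V_0}=0$, we get $\mathbb EV_0'(X_0^\varepsilon)=O(\varepsilon)$. Since $\varepsilon\le\lambda$, it follows that $J=1+O(\lambda^2)$. □

*Proof of Theorem 3.1.* Case (A) holds for every $m\neq0$. By Lemma 3.3,

$$\sum_{0<|m|\le g_*\tau}|r_m|^2\le C(\tau^{-1/2}+\lambda^4).$$

By Lemma 3.2, the coefficients of $q$ with $|m|>g_*\tau$ have absolute sum at most $Cwe^{-c\tau}$. The same is true of those of $wG$. Parseval's identity gives

$$\Big\|q-\frac1{2\pi}-Jw\Big(G-\frac1{2\pi}\Big)\Big\|_{L^2(\mathbb T)}\le Cw(\tau^{-1/4}+\lambda^2).$$

Replacing $J$ by $1$ costs at most $2w|J-1|$ in $L^1$, which proves (3.1). The last assertion follows because $\frac12\|G-\frac1{2\pi}\|_{L^1}\to1$ as $\tau\to\infty$. □

### 3.2 Long windows

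When $\Delta\gg\varepsilon$, Lemma 3.3 no longer covers the harmonics $|m|\lesssim\lambda$. The peak, however, is carried by harmonics of order $\sqrt\tau=\lambda/\sqrt\Delta$. For even $V_1$ these are still covered.

**Theorem 3.4.** *Let Assumption 1 hold and let $V_1$ be even. There are $c,C>0$ such that the following holds for $\tau\ge C$ and $\Delta\le c$.*

*(i) There is a trigonometric polynomial $\Pi$ of degree at most $C\Delta/\varepsilon$ such that*

$$\|q-\Pi-wG\|_\infty\le C\big(\tau^{-1/2}+\Delta^{1/2}\big)\,\|wG\|_\infty. \tag{3.6}$$

*(ii) $\mathrm{TV}\ge c\,e^{-\bar E\tau}$.*

*(iii) If $V_0$ is quadratic, then $\mathrm{TV}\le C\tau e^{-(\bar E-C\Delta)\tau}$. Hence, whenever $\varepsilon^2\ll\Delta\ll1$,*

$$\lim_{\varepsilon\to0}\frac{\varepsilon^2}\Delta\log\mathrm{TV}=-\bar E. \tag{3.7}$$

*Proof.* Let $\Pi$ consist of the harmonics of $q-wG$ with $|m|<\lambda/c_0$. All other harmonics fall under case (B). By Lemmas 3.2 and 3.3, their coefficients have absolute sum at most $Cw(\tau^{-1/2}+\Delta^{1/2})\sqrt\tau$. Since $\|G\|_\infty\ge(\tau/4\pi\bar\chi)^{1/2}$, this proves (i).

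For (ii), take $m=\lceil\sqrt\tau\rceil$. Then $\delta\le\sqrt\Delta$, so case (B) applies, and (3.2) gives $|\hat q_m|\ge cw$.

For (iii), bound $\mathrm{TV}$ by $\sum_{m\ne0}|\hat q_m|$. Use (2.7) for $|m|\le g_*\tau$ and Lemma 3.2 for the rest. Together with (ii), this gives (3.7). □

*Remark 1.* The shortest wavelength in $\Pi$ exceeds the width of the peak by a factor of order at least $\Delta^{-1/2}$. For non-quadratic $V_0$, we do not claim that $\Pi-1/2\pi$ is small compared with $w$. For non-even $V_1$ and $\Delta\gg\varepsilon$ we have only the upper bound in (iii), whose proof does not use evenness.

## 4 Residue for general kernels

One might hope to erase the lattice faster by weighting the window. In the range of Theorem 3.1 the exponential rate cannot be improved, even with weights of both signs.

**Theorem 4.1.** *Let Assumption 1 hold, and fix $k\in\mathcal C^1([0,1];\mathbb R)$ with $\int_0^1k=1$. Put*

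$$a(u)=\int_0^uk,\qquad\bar E_m=\int_0^1E\big(m\,a(u)\big)\,\mathrm du.$$

*If $\varepsilon^2\ll\Delta\ll\varepsilon$, then for each fixed $m\ne0$,*

$$\hat q_m=e^{-\bar E_m\tau}\big(e^{imy_*}+O(\tau^{-1}+\lambda)\big), \tag{4.1}$$

*with a constant depending also on $k$ and $m$. Moreover $\inf_{m\ge1}\bar E_m\le\bar E$, and*

$$\liminf_{\varepsilon\to0}\frac{\varepsilon^2}\Delta\log\mathrm{TV}_k\ge-\bar E. \tag{4.2}$$

*The moving average attains equality in (4.2).*

*Proof.* Take $U_t=e^{-\Lambda(0,t)}(\phi+g_t\phi^{(1)})$, evaluated at $\theta=\theta_t$. We have $g_t=O(\tau^{-1})$ and $\partial_tg_t=O(\tau^{-2})$. By (3.5),

$$(\partial_t+\mathcal A_{\theta_t})U_t=e^{-\Lambda(0,t)}\Big[(\partial_tg_t)\phi^{(1)}+g_t^2\dot\phi^{(1)}+\varepsilon V_0'(x)\,d_{\theta_t}\big(\phi+g_t\phi^{(1)}\big)\Big].$$

The bracket is a sum of products of size $O(\tau^{-2}+\varepsilon)$. Integrate (2.5), and apply (2.6) in case (A) to the integrand and to the correctors at both ends. Since $\theta_\tau=m$ and $\Lambda(0,\tau)=\bar E_m\tau$, identity (2.4) gives (4.1).

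Next fix $n\ge1$. For $a\in\mathbb R$, the averages $M^{-1}\sum_{j=1}^ME(j\,n!\,a)$ converge as $M\to\infty$. The limit is $\bar E$ if $a$ is irrational, by Weyl's theorem. It is $0$ if $n!\,a\in\mathbb Z$, and it never exceeds $\max E$. By dominated convergence,

$$\inf_{m\ge1}\bar E_m\le\bar E+\max E\cdot\big|\{u:\ a(u)\in\mathbb Q,\ n!\,a(u)\notin\mathbb Z\}\big|.$$

These sets decrease to the empty set as $n\to\infty$, so $\inf_m\bar E_m\le\bar E$. Now (4.2) follows from (4.1) and $\mathrm{TV}_k\ge|\hat q_m|/2$. Equality for $k\equiv1$ follows from Theorem 3.1. □

*Remark 2.* The limiting phases in (4.1) do not depend on the kernel, but the rates do. For example, a truncated exponential kernel $k(u)\propto e^{-bu}$, $b>0$, is strictly worse than the flat one. Here $k$ is an affine function of $a$, so $\varpi(a)=\mathrm du/\mathrm da$ is a strictly convex probability density on $[0,1]$. Thus $\varpi(a)+\varpi(1-a)$ strictly decreases on $[0,\frac12]$, while $E$ strictly increases. Chebyshev's integral inequality gives $\bar E_1=\int_0^1E\varpi<\bar E$.

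## 5 Rate and position of the peak

We return to general $\sigma$ and describe $\bar E$ and $y_*$ in terms of the fast potential.

### 5.1 Rate

The homogenized diffusion coefficient determines $\bar E$ up to a factor $\pi^2/6$.

**Proposition 5.1.** *For every smooth $2\pi$-periodic $V_1$,*

$$\frac\Sigma{2\pi^2}\le\bar E\le\frac\Sigma{12}.$$

*Both constants are optimal, also among potentials satisfying Assumption 1(i).*

*Proof.* The eigenvalue $E(\theta)$ is the minimum of $\sigma\int|\psi'|^2\mathrm d\mu\big/\int|\psi|^2\mathrm d\mu$ over functions with $\psi(y+2\pi)=e^{2\pi i\theta}\psi(y)$. Let $S(y)=I_+^{-1}\int_0^ye^{V_1/\sigma}$. The test function $e^{2\pi i\theta S}$ gives $E(\theta)\le\Sigma\theta^2$. Conversely, the Cauchy–Schwarz inequality gives

$$4\sin^2(\pi\theta)\,|\psi(y)|^2=\Big|\int_y^{y+2\pi}\psi'\Big|^2\le I_+I_-\int|\psi'|^2\,\mathrm d\mu.$$

Integrating against $\mu$ yields $E(\theta)\ge\Sigma\sin^2(\pi\theta)/\pi^2$. Both bounds follow by integration over $|\theta|\le\frac12$.

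For optimality, take $V_1=-b\cos y$ with $b>0$, which satisfies Assumption 1(i) by Proposition 5.2. Comparison with Lebesgue measure gives $E(\theta)\ge e^{-2b/\sigma}\sigma\theta^2$ for $|\theta|\le\frac12$. Since $\Sigma\le\sigma$, we get $\bar E/\Sigma\to1/12$ as $b\to0$.

Next, the function $\psi=1+(e^{2\pi i\theta}-1)S$ on $[0,2\pi]$ satisfies $\sigma\int|\psi'|^2\mathrm d\mu=\Sigma\sin^2(\pi\theta)/\pi^2$. As $b\to\infty$, the measure $\mu$ concentrates at the endpoints and $S$ tends to a unit step at $\pi$. Hence $\int|\psi|^2\mathrm d\mu\to1$ uniformly in $\theta$, and $\bar E/\Sigma\to1/(2\pi^2)$. □

### 5.2 Position

For even potentials the Zak phase is $0$ or $\pi$, according to the parity of a band-edge state. This criterion is classical [6, 12], and we include its short proof. Let $e_+$ be the lowest eigenvalue of $-\sigma\partial_y^2+V_1'\partial_y$ on $[0,\pi]$ with $\psi'(0)=\psi(\pi)=0$. Let $e_-$ be the lowest one with $\psi(0)=\psi'(\pi)=0$.

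**Proposition 5.2.** *Let $V_1$ be smooth, even and $2\pi$-periodic.*

*(i) Assumption 1(i) holds if and only if $e_+\ne e_-$. Then $y_*=0$ if $e_+<e_-$, and $y_*=\pi$ if $e_+>e_-$.*

*(ii) If $V_1$ is nonconstant and monotone on $[0,\pi]$, then Assumption 1(i) holds and $y_*$ is a minimum point of $V_1$.*

*(iii) There are even potentials satisfying Assumption 1(i) for which $y_*$ is the global maximum point of $V_1$.*

*Proof.* (i) The two boundary value problems describe the even and the odd antiperiodic eigenfunctions, and each has simple spectrum. This gives the first claim. By uniqueness of the family $\phi_\theta$, we have $\phi_{-\theta}(-y)=\phi_\theta(y)$. With (2.2) at $\theta=-\frac12$, the function $\psi=e^{iy/2}\phi_{1/2}$ therefore satisfies $\psi(y)=e^{iy_*}\psi(-y)$. Thus $e^{iy_*}$ is the parity of the antiperiodic ground state.

(ii) Let $\psi_\pm>0$ be the eigenfunctions for $e_\pm$. Since $(e^{-V_1/\sigma}\psi_\pm')'<0$, we have $\psi_+'<0<\psi_-'$ on $(0,\pi)$. Testing the equations against $t_+=\cos(y/2)$ and $t_-=\sin(y/2)$ gives

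$$\Big(e_\pm-\frac\sigma4\Big)\int_0^\pi\psi_\pm t_\pm=\int_0^\pi V_1'\,\psi_\pm'\,t_\pm.$$

If $V_1$ is nondecreasing, then $e_+<\sigma/4<e_-$ and $y_*=0$. If it is nonincreasing, the inequalities are reversed and $y_*=\pi$.

(iii) Add to $-\cos y$ a narrow even bump of height $3$ at the origin, so that $0$ becomes the global maximum. As the width tends to zero, $e^{\pm V_1/\sigma}$ converge boundedly and almost everywhere to $e^{\mp\cos y/\sigma}$. The symmetrized Green kernel for $e_+$ is

$$\sigma^{-1}e^{-(V_1(y)+V_1(y'))/2\sigma}\int_{\max(y,y')}^\pi e^{V_1/\sigma},$$

and for $e_-$ the integral is taken over $[0,\min(y,y')]$. Both kernels converge in $L^2$, so $e_\pm$ converge to their values for $-\cos y$. For a narrow enough bump, $e_+<e_-$ still holds, and $y_*=0$. □

### 5.3 Ornstein–Uhlenbeck process

Take $V_0=x^2/2$ and $V_1=\cos y$, which is the Ornstein–Uhlenbeck test case of [3]. Assumption 1 holds for all $\alpha,\sigma>0$, and $y_*=\pi$. For $\Delta=\varepsilon^\zeta$, Theorems 3.1 and 3.4 give

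$$\begin{aligned}\mathrm{TV}&=\exp\big(-(\bar E+o(1))\,\varepsilon^{\zeta-2}\big),&&0<\zeta<2,\\ \mathrm{TV}&=(1+o(1))\exp\big(-\bar E\,\varepsilon^{\zeta-2}\big),&&1<\zeta<2.\end{aligned}$$

For the value $\sigma=1/2$ used in [3], formula (1.2) gives $\Sigma\approx0.0962$. Proposition 5.1 then yields $0.0048<\bar E<0.0081$.
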